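# Beyond Rollouts: The Cube-Root Value of Calibration Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A lender can evaluate candidate menus by rolling them out and pooling the records. It can also design calibration menus that reveal more about hidden applicant types. We determine how much calibration can save. Suppose types $(V,\Gamma)$ have a bounded density, the library has $n$ actions, and each candidate displays at most $m$ of them. At fixed accuracy, the largest saving in sample size is $\min\{m,n^{1/3}\}$, up to logarithms and a constant factor in accuracy. The upper bound holds for every library and every finite candidate class. It uses one frozen log of rollouts, and it holds even against an adaptive oracle that observes types and dictates actions. A lattice library attains the bound with ordinary calibration menus, even against adaptive rollouts. Without prices, the saving is at most logarithmic. The main tool is an incidence-type theorem for choice cells. Each action has a fixed list of about $n^{1/3}$ shapes, and under every price vector most applicants lie in a cell of listed shape.

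## 1 Introduction

Loan applicants select among offers that differ in approval probability, burden, and price. A type $\theta=(V,\Gamma)$ obtains utility

$$u_a=Vp_a-\Gamma d_a-k_a \tag{1}$$

from action $a$ at transfer $k_a$. The lender sees the choice but not the type, and default may depend on both.

Building on Vo et al. (2026), Anonymous (2027) designs *calibration menus* whose choices label hidden type cells. One log then evaluates many candidate policies. The gain proved there is over running each candidate and analyzing its records separately. Rollout records can also be pooled, however. In both reuse experiments of that paper, a well-chosen set of rollouts ties with calibration.

Does calibration ever beat the best pooled rollouts by a large factor, and how large can that factor be?

Consider a candidate with $m$ collinear offers. Suitable prices cut the type space into $m$ parallel strips. Another candidate may give the same offer a strip in a different direction. The two strips barely overlap, so default in one says little about default in the other. Rollouts must pay for about $m$ directions separately. A calibration menu with small square cells serves all directions at once.

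This example needs each offer to lie on $m$ lines with $m$ offers each. By the theorem of Szemerédi and Trotter (1983), that takes order $m^3$ offers, which suggests a saving of $n^{1/3}$. General menus have no exact collinearities, and their cells mix many sizes and orientations. We show that they still cannot do substantially better.

Our results are as follows.

- Theorem 1 bounds the number of cell shapes that an action needs, over all price vectors and for an arbitrary library.
- Theorem 2 shows that pooled rollouts come within $\min\{m,n^{1/3}\}$, up to logarithms, of an oracle that sees types. For zero-price candidates only a logarithm remains.
- Theorem 3 gives a matching separation between calibration and rollouts, for both evaluation and selection.

## 2 Calibration and Rollout under Local Disclosure

We use the response model of Anonymous (2027), within one covariate stratum and after initial rejection.

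### 2.1 Problem formulation

**Library and menus.** There are $n\ge2$ actions with distinct vectors $z_a=(p_a,-d_a)$. The exit has $z_\varnothing=0$. Every other action is an *offer* and has $p_a\ge p_0$, for a fixed $p_0\in(0,1/2]$. A menu $k$ displays a nonempty set of actions with real transfers $k_a$.

**Strategic response.** Types are iid on $\Theta=[1,2]^2$ with unknown density $f\le\Lambda$, where $\Lambda\ge1$. A displayed action is chosen on the convex cell

$$C_a(k)=\{\theta\in\Theta:\ \theta\cdot z_a-k_a\ge\theta\cdot z_b-k_b\ \text{ for all displayed } b\}.$$

We write $|\cdot|$ for area. Ties have area zero, and we ignore cells of area zero.

**Loan outcome.** The chosen action $S$ is approved, $T=1$, independently with probability $p_S$. Default $D$ is seen only after approval. Its probability is an arbitrary measurable function $q_\lambda(\theta)$ of the type and of the *label* $\lambda$ of the choice. In the *unrestricted* model, $\lambda(k,a)=(a,k_a)$, so risk may depend on the selected transfer in any way. In the *neutral* model, $\lambda(k,a)=a$. Our theorems hold in both models. A *world* is a pair $(f,q)$.

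**Objective.** The candidate class $\Pi$ consists of $K<\infty$ menus, each displaying at most $m$ actions. A candidate has approval mass, default mass, and default rate

$$A(k)=\sum_a p_a\int_{C_a(k)}f,\qquad B(k)=\sum_a p_a\int_{C_a(k)}q_{\lambda(k,a)}f,\qquad R(k)=\frac{B(k)}{A(k)}.$$

Throughout, $0<\varepsilon<1/2$ and

$$\nu=\min\{m,n^{1/3}\},\qquad L=\log(n/\varepsilon).$$

Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on $(\Lambda,p_0)$.

### 2.2 Three experiments and necessary coverage

**Definition 1 (Sample complexities).** A *rollout* experiment shows each applicant a menu $M\in\Pi$ and records $(M,S,T,TD)$. A *calibration* experiment may show any menu from the library, of any size. An *oracle* experiment observes each type and then dictates the action and transfer. All three may be randomized and adaptive. Let $N_{\rm roll}(\varepsilon)$, $N_{\rm cal}(\varepsilon)$, and $N_{\rm or}(\varepsilon)$ be the least positive numbers of applicants for which some experiment of the given kind and some estimators satisfy

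$$\mathbb P\big(|\widehat B(k)-B(k)|>\varepsilon\big)\le 1/4\quad\text{for every }k\in\Pi\text{ and every world.}$$

The oracle can simulate any menu, so $N_{\rm or}\le N_{\rm cal}\le N_{\rm roll}$. Even the oracle must visit most pairs of label and type that a candidate uses.

**Proposition 1 (Necessary coverage).** *There are sets $U_\lambda\subseteq\Theta$ with $\sum_\lambda|U_\lambda|\le4N_{\rm or}(\varepsilon)$ such that every $k\in\Pi$ satisfies*

$$\sum_{a\ne\varnothing}|C_a(k)\setminus U_{\lambda(k,a)}|\le 2\varepsilon/p_0 .$$

Rollouts reveal only averages over cells. They may therefore need to cover $U_\lambda$ once for each cell shape.

### 2.3 The shapes of choice cells

In each cell $C$, fix a longest segment, called its *spine*. Round the spine's length down to a power of two $\ell$. Round the width of $C$ perpendicular to the spine down to a power of two $w$. Round the spine's angle in $[0,\pi)$ down to a multiple $\psi$ of $w/\ell$. The *shape* of $C$ is $(w,\ell,\psi)$. By convexity,

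$$w\le\ell\le1,\qquad w\ell/2\le|C|\le4w\ell. \tag{2}$$

**Theorem 1 (Short shape lists).** *For every library, each action can be given a list of $O(\nu L^5/\varepsilon)$ shapes with the following property. In every menu displaying at most $m$ actions, the cells whose shapes are missing from their actions' lists have total area at most $\varepsilon$.*

The lists do not depend on prices, and the vectors $z_a$ need no separation or regularity. Merely discarding small cells would leave order $m/\varepsilon$ shapes, which can be linear in $n$.

The proof compares each menu with an auxiliary menu that gives every action a cell of area $1/n$. For most thin cells, the action has a partner in nearly the normal direction, and their two auxiliary cells are close along that direction. An action cannot have such partners in many directions, because their auxiliary cells would not fit. Appendix A gives the details.

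## 3 Pooled Rollout Estimator

### 3.1 Containers, design, and weights

Fix a shape $(w,\ell,\psi)$ and rotate the axes by $\psi$. The *containers* of this shape are the rectangles

$$[2\ell i,\,2\ell(i+2)]\times[4wi',\,4w(i'+2)],\qquad i,i'\in\mathbb Z.$$

They cover almost every point four times. A cell $C$ of this shape has extent at most $2\ell$ along the first axis and at most $2w+2\ell(w/\ell)=4w$ along the second. It therefore lies in a container $Q$, and $|Q|=32w\ell\le64|C|$.

Suppose some offers in each candidate are *retained*, and each retained cell is assigned such a container. A *block* $j=(\lambda,Q_j)$ is a label and container that occur together in this way. Let $W=\sum_j|Q_j|$, summed over distinct blocks. If $W=0$, all estimates below are zero.

If $k$ has a retained cell $C$ in block $j$, put $x_j(k)=\mathbf 1_C/\sqrt{|Q_j|}\in L^2(Q_j)$. Otherwise put $x_j(k)=0$. Set $\mu=\varepsilon^6/W$, and choose a distribution $\rho$ on $\Pi$ that maximizes

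$$\sum_j|Q_j|\log\det(I+\Sigma_j/\mu),\qquad \Sigma_j=\sum_{k\in\Pi}\rho_k\,x_j(k)\otimes x_j(k). \tag{3}$$

These operators have finite rank and do not depend on the world. Draw the logged menus iid from $\rho$. For target $k$, a record whose choice is retained in block $j$ receives the score

$$Y_k=\big\langle(\Sigma_j+\mu I)^{-1}x_j(k),\,x_j(M)\big\rangle\,TD. \tag{4}$$

Other records receive zero.

**Proposition 2 (Cost of a container system).** *For every $k\in\Pi$ and every world, $\mathbb EY_k$ is within $O(\varepsilon)$ of the retained offers' contribution to $B(k)$, and $\mathbb EY_k^2\lesssim W/\varepsilon^4$. Replacing $TD$ by $T$ gives the same statement for $A(k)$.*

No target cell needs to be logged exactly, and risk needs no smoothness.

### 3.2 Rollouts against the oracle

Proposition 1 bounds the area that must be covered. Theorem 1 bounds how often the containers cover it. Together they bound $W$.

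**Theorem 2 (Limit on the value of calibration).** *There is a constant $c_1$ such that, for every library and every finite class $\Pi$,*

$$N_{\rm roll}(c_1\varepsilon)\ \lesssim\ \nu\,\varepsilon^{-7}L^5\,N_{\rm or}(\varepsilon). \tag{5}$$

*If all candidate transfers are zero, then*

$$N_{\rm roll}(c_1\varepsilon)\ \lesssim\ \varepsilon^{-6}L\,N_{\rm or}(\varepsilon). \tag{6}$$

*Both bounds are achieved by one frozen iid log. With a further factor $\log(2K/\delta)$ in sample size, that log estimates all $A(k)$ and $B(k)$ simultaneously within $c_1\varepsilon$, with probability at least $1-\delta$.*

The simultaneous statement also controls default rates when approval masses are bounded below. The factor in (5) does not depend on the number of prices or on the size of an exact covering basis.

### 3.3 The calibration gap

**Theorem 3 (Matching separation).** *There is a constant $c_2$ such that, whenever $\nu\ge c_2$, some library of $n$ actions, some class $\Pi$ with at most $m$ actions per menu, and some number $Z\ge1$ satisfy*

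$$N_{\rm cal}(\varepsilon)\lesssim \frac{Z}{\varepsilon^{2}}\quad\text{for }\varepsilon\ge c_2\nu^{-1/2},\qquad\quad N_{\rm roll}(\varepsilon)\gtrsim\frac{\nu Z}{\varepsilon^{2}}\quad\text{for }\varepsilon\le\tfrac1{12}. \tag{7}$$

*In the neutral model, $Z\asymp\nu^3$. The rollout lower bound also holds for selecting, with probability $3/4$, a candidate whose default rate is within $\varepsilon$ of the smallest. Calibration solves this selection problem with an extra factor $\log\nu$. All menus in the construction have free exit and transfers of absolute value at most $0.03$.*

Fix $\varepsilon$ small enough and let $\nu$ be large. Theorems 2 and 3 give

$$\nu\ \lesssim\ \sup_{\text{library},\,\Pi}\ \frac{N_{\rm roll}(c_1\varepsilon)}{N_{\rm cal}(\varepsilon)}\ \lesssim\ \nu\,\varepsilon^{-7}L^5 .$$

Since its transfers are bounded, the separation survives a budget that charges gross subsidies and a fixed positive recruitment cost.

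In the neutral model, uniform assignment with inverse propensity weights gives $N_{\rm or}(\varepsilon)\lesssim n/\varepsilon^2$. Taking $m=n$, the worst-case rollout complexity at fixed accuracy is therefore $n^{4/3}$ up to logarithms.

## 4 Related Work

**Strategic evaluation.** Vo et al. (2026) learn a scalar cost sensitivity from local disclosure. Anonymous (2027) adds prices and calibration menus, and shows that prices can break identification from zero-price logs. That paper also notes that well-conditioned target spans can match its calibration rate. It neither separates calibration from optimal pooling nor limits the difference. Dai et al. (2026) compare menus with full feedback in single-product dynamic pricing, where the hidden type is a scalar.

**Pooling and design.** Agarwal et al. (2017) and Kallus et al. (2021) pool several logging policies, and Biswas and Zhu (2026) optimize the allocation among them. Their weights use observed contexts. Mediator feedback likewise reveals the variable that determines the loss (Eldowa et al., 2024). Here the type stays hidden. The quantity in Proposition 1 is a truncated form of coverability (Xie et al., 2023). Distinct measurement and target sets appear in transductive bandits (Fiez et al., 2019). The optimality argument for (3) is that of Kiefer and Wolfowitz (1960), with regularization as in kernel design (Camilleri et al., 2021).

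**Geometry.** Equal-share menus are the capacity-constrained power diagrams of Aurenhammer et al. (1998). Lemma 1 is a simple form of semi-separated pair decomposition (Abam and Har-Peled, 2012). Our pigeonhole step is modelled on cell-decomposition proofs of incidence bounds (Clarkson et al., 1990). The library in Theorem 3 is Erdős's lattice example for the Szemerédi–Trotter theorem. We know of no earlier form of Theorem 1.

## 5 Conclusion and Discussion

At fixed accuracy, calibration can beat pooled rollouts by more than logarithmic factors only when candidates carry prices and display many offers. Its advantage then reaches the cube root of the library size. Observing the types outright does not raise this exponent.

The powers of $1/\varepsilon$ and $L$ are not optimized. The bounds therefore do not settle the comparison as $\varepsilon\to0$ for a fixed library, or for conditional risks of rare cells. The proof uses bounded density, planar types, and candidates that are single menus. Higher-dimensional types and efficient computation of (3) for very large classes remain open.

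## References

- M. A. Abam and S. Har-Peled. New constructions of SSPDs and their applications. *Computational Geometry*, 2012.
- A. Agarwal, S. Basu, T. Schnabel, and T. Joachims. Effective evaluation using logged bandit feedback from multiple loggers. *KDD*, 2017.
- Anonymous. Beyond cost sensitivity: Outcome-aware off-policy evaluation via local disclosure. Under review at ICLR, 2027.
- F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- A. Biswas and R. Zhu. Adaptive budgeted sampling for off-policy evaluation from multiple loggers. arXiv:2611.10095, 2026.
- R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- K. Clarkson, H. Edelsbrunner, L. Guibas, M. Sharir, and E. Welzl. Combinatorial complexity bounds for arrangements of curves and spheres. *Discrete & Computational Geometry*, 1990.
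- Y. Dai, T. Lin, and A. Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.
- N. Kallus, Y. Saito, and M. Uehara. Optimal off-policy evaluation from multiple logging policies. *ICML*, 2021.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- E. Szemerédi and W. T. Trotter. Extremal problems in discrete geometry. *Combinatorica*, 1983.
- K. Q. H. Vo, A. G. Reddy, J. Rodemann, S. L. Chau, and K. Muandet. Off-policy evaluation with strategic agents via local disclosure. *ICML*, 2026. arXiv:2606.07308.
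- T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

## A Proofs for Cell Geometry

### A.1 The equal-share menu

In any menu, adding two choice inequalities gives

$$(\theta'-\theta)\cdot(z_b-z_a)\ge0\qquad\text{for }\theta\in C_a(k),\ \theta'\in C_b(k). \tag{8}$$

There is a menu $\kappa$ displaying all actions whose cells all have area $1/n$. To see this, consider

$$\kappa\mapsto\int_\Theta\max_a(\theta\cdot z_a-\kappa_a)\,d\theta+\frac1n\sum_a\kappa_a .$$

This function is invariant under common shifts and coercive on $\{\min_a\kappa_a=0\}$, so it has a minimizer. Its partial derivatives $1/n-|C_a(\kappa)|$ vanish there.

Write $E_a=C_a(\kappa)$, and let $\eta_a$ be the centroid of $E_a$. Call a pair $a\neq b$ *$\Delta$-tight* if

$$(\eta_b-\eta_a)\cdot(z_b-z_a)\le\Delta\|z_b-z_a\|.$$

This relation is symmetric.

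### A.2 Counting tight directions

**Lemma 1 (Few distance scales).** *Each action can be given $O(\log n)$ radii so that, for every pair $a\ne b$, one of the two has a radius $r$ with $r\le\|z_a-z_b\|\le3r$.*

We say that such an action *owns* the pair.

*Proof.* Sort the actions by their first coordinate and halve the list recursively. At each split, choose a number weakly between the two halves. Give each action in the split group the distance from its coordinate to that number as a radius. Repeat for the second coordinate.

For a given pair, use the coordinate with the larger difference $g$, so that $g\le\|z_a-z_b\|\le\sqrt2g$. At the split separating the pair, one of the two radii lies in $[g/2,g]$. □

**Lemma 2 (Few tight directions).** *Fix $a$ and $r,\Delta,\varphi>0$. Consider a set of actions $b$ that are $\Delta$-tight with $a$ and satisfy $r\le\|z_b-z_a\|\le3r$. If the vectors $z_b-z_a$ have pairwise angles at least $\varphi$, the set has size $O(1+\Delta\sqrt{n/\varphi})$.*

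*Proof.* At least a quarter of the directions lie in an arc of length $\pi/2$. List the corresponding actions in angular order as $b_1,\dots,b_J$. We may assume $J\ge6$. Put

$$y_i=z_{b_i}-z_a,\qquad\omega_i=y_i/\|y_i\|,\qquad t_i=\kappa_{b_i}-\kappa_a-\eta_a\cdot y_i,\qquad F_i=E_{b_i}-\eta_a.$$

Since $\eta_a\in E_a$, we have $t_i\ge0$. For $x\in F_i$, the choice inequalities give

$$x\cdot y_i-t_i\ge\max\{0,\ x\cdot y_j-t_j\}\qquad\text{for all }j. \tag{9}$$

Thus $x\cdot\omega_i\ge0$ on $F_i$. By tightness, its value at the centroid of $F_i$ is at most $\Delta$. Applying (9) at that centroid gives $t_i\le\Delta\|y_i\|$.

A planar convex body with centroid $\bar x$ contains $\bar x-(x-\bar x)/2$ whenever it contains $x$ (Minkowski's centroid inequality). Hence a nonnegative linear function on it is at most three times its value at the centroid. So $x\cdot\omega_i\le3\Delta$ on $F_i$, and (9) gives $x\cdot y_j\le3\Delta\|y_i\|+\Delta\|y_j\|$. Therefore

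$$x\cdot\omega_j\le10\Delta\qquad\text{for all }i,j\text{ and }x\in F_i.$$

Let $\sigma\le\pi/2$ be the angle between $\omega_1$ and $\omega_J$. Use the coordinates $X=10\Delta-x\cdot\omega_1$ and $X'=10\Delta-x\cdot\omega_J$. Both are nonnegative on every $F_i$, and the change of coordinates multiplies area by $\sin\sigma$.

At least $J/4$ indices satisfy $\min\{i-1,J-i\}\ge J/4$. For these indices, $\omega_i$ makes an angle of at least $J\varphi/4$ with both $\omega_1$ and $\omega_J$. By the sine rule,

$$\omega_i=\beta\omega_1+\beta'\omega_J,\qquad\gamma\le\beta,\beta'\le1,\qquad\gamma=\frac{J\varphi}{2\pi\sin\sigma}.$$

On $F_i$, the inequality $x\cdot\omega_i\ge0$ reads $\beta X+\beta'X'\le10\Delta(\beta+\beta')$. Consequently,

$$0\le\min\{X,X'\}\le10\Delta,\qquad\max\{X,X'\}\le20\Delta/\gamma.$$

This region does not depend on $i$. Its area in the original coordinates is at most $400\Delta^2/(\gamma\sin\sigma)=800\pi\Delta^2/(J\varphi)$. It contains at least $J/4$ sets of area $1/n$ with disjoint interiors. Hence $J^2\le3200\pi n\Delta^2/\varphi$. □

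### A.3 Proof of Theorem 1

Cells of area below $\varepsilon/m$ have total area at most $\varepsilon$. By (2), all other cells have $w\ge\varepsilon/(4m)$. Summing $O(\ell/w)$ angles over these dyadic pairs $(w,\ell)$ gives $O(m/\varepsilon)$ shapes. It remains to construct lists of size $O(n^{1/3}L^5/\varepsilon)$ that work for all menus.

Discard cells of area below $\varepsilon/(2n)$, at a cost of at most $\varepsilon/2$. This leaves $O(L^2)$ pairs $(w,\ell)$. Let $H=cL^2/\varepsilon\ge1$ for a large absolute constant $c$. Fix one pair and put $\Delta=Hw$. If $\Delta>1$, list all of its $O(H)$ angles for every action. Assume from now on that $\Delta\le1$.

**The lists.** List $(w,\ell,\psi)$ for action $a$ if $a$ owns a $\Delta$-tight pair $\{a,b\}$ such that $z_b-z_a$ is perpendicular to direction $\psi$ up to an angle $6\Delta/\ell$.

**Their size.** For each radius of $a$, take a maximal $(\Delta/\ell)$-separated set among the directions of its tight partners at that scale. By Lemma 2, this set has $O(1+\sqrt{n\Delta\ell})$ members. Every listed angle is within $7\Delta/\ell$ of a perpendicular to some member, so each member accounts for $O(H)$ listed angles. There are also only $O(1/w)$ angles in total. The number listed is therefore at most a constant times

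$$\min\Big\{\frac1w,\ HL\big(1+\sqrt{nHw}\big)\Big\}\le HL+\Big(\frac1w\Big)^{1/3}\big(HL\sqrt{nHw}\big)^{2/3}\lesssim HL\,n^{1/3}.$$

Summing over $(w,\ell)$ gives $O(n^{1/3}L^5/\varepsilon)$.

**Their coverage.** Fix a menu $k$ and consider its cells with parameters $(w,\ell)$. Translate the spine of each such cell $C_a(k)$ by $\eta_a$. The result lies in $[2,4]^2$. Draw horizontal and vertical lines at spacing $\ell/5$ in this square. Cut them into $O(1/(\ell\Delta))$ pieces of length at most $\Delta$.

The middle third of a spine extends at least $\ell/(3\sqrt2)>\ell/5$ in some coordinate. Its translate therefore meets a piece, at a point $\theta_a+\eta_a$. Assign $a$ to one such piece.

Suppose $a$ and $b$ are assigned to the same piece, and let $\omega=(z_b-z_a)/\|z_b-z_a\|$. Then

$$\omega\cdot(\theta_b-\theta_a)+\omega\cdot(\eta_b-\eta_a)\le\Delta .$$

Both terms are nonnegative, by (8) applied to $k$ and to $\kappa$. So each is at most $\Delta$, and the pair is $\Delta$-tight.

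Let $e$ be the unit direction of the spine of $C_a(k)$. Both points $\theta_a\pm(\ell/3)e$ lie in $C_a(k)$, so (8) gives

$$(\ell/3)\,|\omega\cdot e|\le\omega\cdot(\theta_b-\theta_a)\le\Delta.$$

The rounded spine direction is thus perpendicular to $\omega$ up to an angle $(3\pi/2)\Delta/\ell+w/\ell\le6\Delta/\ell$. The same holds for $b$. By Lemma 1, one of the two actions owns the pair, and its cell has a listed shape.

Each piece therefore receives at most one cell of unlisted shape. By (2), these cells have total area $O(w\ell/(\ell\Delta))=O(1/H)$. The sum over $(w,\ell)$ is at most $\varepsilon/2$ when $c$ is large. □

## B Proofs for Estimation

### B.1 Proof of Proposition 1

Take a successful oracle experiment with $N=N_{\rm or}(\varepsilon)$ applicants. Let $\mathbb P_0$ be its law when $f\equiv1$ and $q\equiv0$. For each of the finitely many labels used by $\Pi$, define

$$e_\lambda(\theta)=\sum_{i=1}^N\mathbb P_0(\text{applicant }i\text{ receives }\lambda\mid\theta_i=\theta),\qquad U_\lambda=\{e_\lambda\ge1/4\}.$$

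Since $\sum_\lambda e_\lambda\le N$, we have $\sum_\lambda|U_\lambda|\le4N$.

Fix $k\in\Pi$ and put $G_a=C_a(k)\setminus U_{\lambda(k,a)}$ for each displayed offer. In a second world, change $q_{\lambda(k,a)}$ to one on $G_a$. Couple the two experiments so that they agree until an applicant in some $G_a$ receives label $\lambda(k,a)$. This happens with probability at most $\sum_a\int_{G_a}e_{\lambda(k,a)}\le1/4$.

In the second world, $|\widehat B(k)|\le\varepsilon$ thus has probability at least $1/2$, while $|\widehat B(k)-B(k)|\le\varepsilon$ has probability at least $3/4$. These events intersect, so $p_0\sum_a|G_a|\le B(k)\le2\varepsilon$. □

### B.2 Proof of Proposition 2

The blocks used by any one candidate have total container area at most $64$. Fix $k$ and write

$$v_j=(\Sigma_j+\mu I)^{-1}x_j(k),\qquad\tau=\sum_j|Q_j|\langle v_j,x_j(k)\rangle=\sum_j|Q_j|\big(\langle v_j,\Sigma_jv_j\rangle+\mu\|v_j\|^2\big).$$

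**Design bound.** At the maximizer, the derivative of (3) toward the point mass at $k$ is nonpositive. Hence

$$\tau\le\sum_j|Q_j|\operatorname{tr}\big[\Sigma_j(\Sigma_j+\mu I)^{-1}\big].$$

Divide $Q_j$ into an $r\times r$ grid of equal pixels, with $r=\lceil\varepsilon^{-2}\rceil$. Let $P_j$ be the orthogonal projection onto functions constant on each pixel. A convex set splits $O(r)$ pixels, so $\|(I-P_j)x_j(M)\|^2\lesssim1/r$ for every $M\in\Pi$.

The operator $\Sigma_j(\Sigma_j+\mu I)^{-1}$ is bounded above by both $I$ and $\Sigma_j/\mu$. Use the first bound on the range of $P_j$ and the second on its orthogonal complement. This gives

$$\operatorname{tr}\big[\Sigma_j(\Sigma_j+\mu I)^{-1}\big]\lesssim r^2+\frac{\rho\{M:M\text{ uses block }j\}}{r\mu}.$$

Summing with weights $|Q_j|$ yields

$$\tau\lesssim r^2W+\frac1{r\mu}\lesssim\frac W{\varepsilon^4},\qquad\mu\tau\lesssim\varepsilon^2. \tag{10}$$

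**Bias.** For a block with action $a$ and label $\lambda$, let $g_j=p_aq_\lambda f$ on $Q_j$, extended by zero outside $\Theta$. Then $\|g_j\|\le\Lambda\sqrt{|Q_j|}$. The retained part of $B(k)$ equals $\sum_j\sqrt{|Q_j|}\langle x_j(k),g_j\rangle$, whereas

$$\mathbb EY_k=\sum_j\sqrt{|Q_j|}\,\langle\Sigma_jv_j,g_j\rangle=\sum_j\sqrt{|Q_j|}\,\langle x_j(k)-\mu v_j,g_j\rangle.$$

Only blocks used by $k$ have $v_j\ne0$. By Cauchy–Schwarz and (10), the bias is at most

$$\Lambda\sum_j|Q_j|\,\mu\|v_j\|\le8\Lambda\sqrt{\mu\tau}\lesssim\varepsilon.$$

**Second moment.** A cell in block $j$ is chosen with probability at most $\Lambda|Q_j|$. Thus

$$\mathbb EY_k^2\le\Lambda\sum_j|Q_j|\langle v_j,\Sigma_jv_j\rangle\le\Lambda\tau\lesssim W/\varepsilon^4.$$

Taking $q\equiv1$ proves the statement for $A(k)$. □

### B.3 Proof of Theorem 2

**Priced candidates.** Retain an offer when its cell has a listed shape and at least half of that cell lies in the corresponding $U_\lambda$. By Theorem 1 and Proposition 1, the other offers occupy area at most $\varepsilon+4\varepsilon/p_0$. They contribute $O(\varepsilon)$ to $A(k)$ and $B(k)$.

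Every block $(\lambda,Q)$ contains a retained cell $C$, so $|Q|\le64|C|\le128|Q\cap U_\lambda|$. For a fixed label, the containers of listed shapes cover almost every point $O(\nu L^5/\varepsilon)$ times. Therefore

$$W\lesssim\frac{\nu L^5}{\varepsilon}\sum_\lambda|U_\lambda|\lesssim\frac{\nu L^5}{\varepsilon}N_{\rm or}(\varepsilon).$$

By Proposition 2 and Chebyshev's inequality, the mean of $O(1+W/\varepsilon^6)$ scores has error $O(\varepsilon)$ with probability at least $3/4$. This proves (5). Taking the median of $O(\log(2K/\delta))$ independent means and applying a union bound proves the simultaneous statement.

**Zero-price candidates.** Choices now depend only on $\alpha=\Gamma/V$, and each cell corresponds to an interval of $\alpha$. Let $\phi(\theta)$ be the area of the types whose ratio is at most that of $\theta$. Each cell is the preimage under $\phi$ of an interval whose length is the cell's area.

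Retain offers whose cells have area at least $\varepsilon/n$ and lie at least half in $U_\lambda$. For a cell of area in $[w,2w)$ with $w$ dyadic, use a container of the form $\phi^{-1}([2wi,2w(i+2)])$. These containers cover almost every point $O(L)$ times, so $W\lesssim LN_{\rm or}(\varepsilon)$.

Each container has at most four times the area of its cell. It can be divided into $r^2$ bands of equal area, of which a cell splits at most two. The proof of Proposition 2 uses only the area ratio and the number of split pixels, so it applies unchanged. This proves (6). □

## C Proof of Theorem 3

### C.1 Library and candidates

Let $s$ be the largest integer with $4s^2+1\le m$ and $(11s^3+1)^2+1\le n$. For large $\nu$, we have $s\ge2$ and $s^2\asymp\nu$. Put $h=s^3$. Set $Z=h^2$ in the neutral model and $Z=h^4$ in the unrestricted model.

Index offers by $a\in\{-h,\dots,10h\}^2$, and price them by integer *levels* $t\in[-h^2,10h^2]$:

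$$z_a=(0.8,-0.2)+\frac a{1000h},\qquad k_a=\frac{a_1+a_2+t/h}{1000h}.$$

Add the exit and enough unused offers to reach $n$ actions. The lattice offers have $p_a\in[0.79,0.81]$ and $|k_a|\le0.03$. With $\xi=\theta-(1,1)\in[0,1]^2$, their utility is

$$0.8V-0.2\Gamma+\frac{\xi\cdot a-t/h}{1000h}\ \ge\ 0.4-0.012>0 .$$

Every menu below displays a free exit, which nobody chooses.

Let $\mathcal V$ be the set of coprime integer pairs in $[s,2s]^2$. Coprime pairs have positive density, so $\#\mathcal V\asymp s^2$. Two distinct members have a nonzero integer determinant, so their angle is at least $1/(8s^2)$.

A candidate is indexed by $v\in\mathcal V$, $x\in\{0,\dots,h-1\}^2$, and $g\in\{0,\dots,h^2-1\}$. It displays

$$\text{offer }x+iv\ \text{ at level }\ g+s^2\,\frac{i(i+1)}2,\qquad0\le i<4s^2.$$

Its offers lie in $[0,9h)^2$ and its levels in $[0,9h^2)$. Offer $i$ is weakly preferred to offer $i-1$ exactly when $v\cdot\xi\ge i/s$. Its cell is therefore the strip

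$$X_{v,i}=\{\theta\in\Theta:\ i/s\le v\cdot\xi\le(i+1)/s\},$$

which has width at most $s^{-2}$. We will use the following fact.

$(\ast)$ *For fixed $v$ and $i$ and uniform $(x,g)$, offer $i$ has any given label with probability at most $1/Z$.*

### C.2 Calibration upper bound

Draw $y$ uniformly from $\{-h,\dots,9h\}^2$ and, independently, $g$ uniformly from $\{-h^2,\dots,9h^2\}$. Display

$$\text{offer }y+(i,j)\ \text{ at level }\ g+\frac{i(i+1)}2+\frac{j(j+1)}2,\qquad0\le i,j<h.$$

The choice reveals the pixel $[i/h,(i+1)/h]\times[j/h,(j+1)/h]$ containing $\xi$. Given the type, each label used by $\Pi$ is received with the same known probability $\zeta\asymp1/Z$.

For target $k$, use the score $TD/\zeta$ if the observed label is the one that $k$ assigns to the center of the revealed pixel, with ties broken by a fixed rule. Use zero otherwise. The second moment is at most $1/\zeta$.

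Bias arises only in pixels cut by a strip boundary. There are at most $4s^2$ boundaries, and each cuts at most $2h$ pixels. The bias is thus at most $8\Lambda s^2/h=8\Lambda/s$. For $\varepsilon\ge16\Lambda/s$, Chebyshev's inequality gives $N_{\rm cal}(\varepsilon)\lesssim Z/\varepsilon^2$.

Replacing $TD$ by $T$ estimates $A(k)$, which is at least $0.79$. Since $\log K\lesssim\log\nu$, medians of means estimate all default rates within $\varepsilon/2$ from $O(Z\varepsilon^{-2}\log\nu)$ records, provided $c_2$ is large enough. This solves the selection problem.

### C.3 Rollout lower bound

The null world has $f\equiv1$ and $q\equiv1/2$. For $k=(v,x,g)$, world $k$ changes the risk at the label of its $i$th offer to

$$\tfrac12-3\varepsilon\big(\mathbf 1_{X_{v,i}}-\mathbf 1_{X_{v,i+1}}\big),$$

for every $i$. This lowers $B(k)$ by at least $0.79\cdot3\varepsilon>2\varepsilon$.

**Information in one record.** Fix a logged menu $M\in\Pi$. Let $\mathrm{KL}(M,k)$ be the divergence from the null law of its record to the law in world $k$. Choices and approvals have the same law in both worlds. For $|u|\le1/4$, we have $\mathrm{KL}(\mathrm{Bern}(\frac12)\,\|\,\mathrm{Bern}(\frac12+u))\le3u^2$. Averaging over uniform $(v,x,g)$ and using $(\ast)$ gives

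$$\mathbb E_k\mathrm{KL}(M,k)\le\frac{27\varepsilon^2}{Z\,\#\mathcal V}\sum_{C\text{ a cell of }M}\frac1{|C|}\sum_{v\in\mathcal V}\sum_i\big(|C\cap X_{v,i}|-|C\cap X_{v,i+1}|\big)^2. \tag{11}$$

Parallel chord lengths of a convex set are unimodal, and so are their integrals over consecutive intervals of equal length. The sequence $i\mapsto|C\cap X_{v,i}|$ therefore has total variation at most twice its maximum. The innermost sum in (11) is at most $2\max_i|C\cap X_{v,i}|^2$.

Order $\mathcal V$ by angular distance from the direction of $M$, starting at index zero. The $j$th direction is at angle $\gtrsim j/s^2$ and below $\pi/2$. Two strips of width at most $s^{-2}$ at that angle intersect in area at most $c/(js^2)$, for an absolute constant $c$. Since $|C|\lesssim s^{-2}$,

$$\frac1{|C|}\sum_v\max_i|C\cap X_{v,i}|^2\le|C|+\frac1{|C|}\int_0^\infty\min\Big\{|C|,\frac c{us^2}\Big\}^2du=|C|+\frac{2c}{s^2}\lesssim\frac1{s^2}.$$

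There are at most $4s^2$ cells. Hence (11) is $O(\varepsilon^2/(Zs^2))$, uniformly in $M$.

For an adaptive experiment with $N$ rollouts, the chain rule writes $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ as the null expectation of $\sum_{i\le N}\mathrm{KL}(M_i,k)$. The null law does not depend on $k$, so

$$\mathbb E_k\,\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\lesssim\frac{N\varepsilon^2}{Zs^2}. \tag{12}$$

**Evaluation.** An estimator satisfying Definition 1 forces total variation at least $1/2$ between $\mathbb P_0$ and every $\mathbb P_k$. Pinsker's inequality and (12) give $N\gtrsim s^2Z/\varepsilon^2\asymp\nu Z/\varepsilon^2$.

**Selection.** Let $o(k,k')$ be the area of the types that receive the same label under $k$ and $k'$. In world $k$,

$$R(k)=\tfrac12-3\varepsilon,\qquad R(k')\ge\tfrac12-3\varepsilon\,\frac{0.81}{0.79}\,o(k,k').$$

A successful selection $\widehat k$ must therefore have $o(k,\widehat k)>1/2$. By $(\ast)$, $\mathbb E_k\,o(k,k')\le1/Z$ for each fixed $k'$. Averaged over $k$, the event $o(k,\widehat k)>1/2$ thus has null probability at most $2/Z\le1/4$. It has probability at least $3/4$ under $\mathbb P_k$. The average total variation is again at least $1/2$. Pinsker's inequality, Jensen's inequality, and (12) give the same lower bound. □
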